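# Block Gibbs sampling for the one-way random effects model with improper power priors: Propriety implies geometric ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior distribution of the normal one-way random effects model can be explored with a Gibbs sampler that alternates between the variance components and the location parameters. For a flat prior on the overall mean and power priors on the variances, Tan and Hobert showed that this sampler is geometrically ergodic when the posterior is proper and two further inequalities hold. We give a short proof that propriety alone is enough, from every starting point at which the sampler is defined. The proof applies one elementary variance inequality twice, first to the log ratio of the two variances and then to their log scale. It needs no drift function, no bounds on the conditional means and covariances of the random effects, and no convergence theorem for Markov chains.

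*Key words and phrases.* Convergence rate, Cramér–Rao inequality, Geometric ergodicity, Maximal correlation, One-way model, Poincaré inequality

## 1 Introduction

In the normal one-way random effects model, the observations are

$$Y_{ij}=\theta_i+\varepsilon_{ij}\,,\qquad i=1,\dots,q\,,\quad j=1,\dots,m_i\,,$$

with $\theta_i\sim \mathrm N(\mu,\sigma_\theta^2)$ and $\varepsilon_{ij}\sim \mathrm N(0,\sigma_e^2)$, all independent. We give $(\mu,\sigma_\theta^2,\sigma_e^2)$ the improper power prior $(\sigma_\theta^2)^{-(a+1)}(\sigma_e^2)^{-(b+1)}$. Write $\sigma^2=(\sigma_\theta^2,\sigma_e^2)$, $\xi=(\mu,\theta_1,\dots,\theta_q)$ and $M=\sum_i m_i$, and put

$$\alpha=\frac q2+a\,,\qquad \beta=\frac M2+b\,,\qquad w_\theta(\xi)=\sum_i(\theta_i-\mu)^2\,,\qquad w_e(\xi)=\sum_{i,j}(y_{ij}-\theta_i)^2\,.$$

The posterior density is then

$$\pi(\sigma^2,\xi)\propto(\sigma_\theta^2)^{-(\alpha+1)}(\sigma_e^2)^{-(\beta+1)}\exp\Big\{-\frac{w_\theta(\xi)}{2\sigma_\theta^2}-\frac{w_e(\xi)}{2\sigma_e^2}\Big\}\,. \tag{1}$$

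Let $\mathrm{SSE}=\sum_{i,j}(y_{ij}-\overline y_i)^2$, where $\overline y_i$ is the $i$th group mean. When $\mathrm{SSE}>0$, the posterior is proper exactly when

$$a<0\,,\qquad a+\frac q2>\frac12\qquad\text{and}\qquad a+b>\frac{1-M}2 \tag{2}$$

(Hobert and Casella, 1996).

The block Gibbs sampler moves from $(\sigma_n^2,\xi_n)$ by drawing $\sigma_{n+1}^2\sim\pi(\cdot\mid\xi_n)$ and then $\xi_{n+1}\sim\pi(\cdot\mid\sigma_{n+1}^2)$. Geometric ergodicity of this chain (defined in Appendix A) matters in practice. Together with a moment condition, it gives central limit theorems and justifies regenerative standard errors (Hobert, Jones, Presnell and Rosenthal, 2002).

Tan and Hobert (2009) work under the standing assumption that the posterior is proper, without which there is no distribution to converge to. Their main theorem (Proposition 2 in the 2008 preprint) says that the chain is geometrically ergodic if

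$$q\min\bigg\{\Big(\sum_{i=1}^q\frac{m_i}{m_i+1}\Big)^{-1},\ \frac{\max_i m_i}{M}\bigg\}<2e^{\Psi(\alpha)}\qquad\text{and}\qquad M+2b\ge q+3\,, \tag{3}$$

where $\Psi$ is the digamma function.

We give a simpler proof of this theorem, in which (3) is never used. Our Proposition 2 states that the chain is geometrically ergodic whenever (1) is proper. For the *standard diffuse prior*, which has $a=-\frac12$ and $b=0$, combining it with (2) gives the following.

**Corollary 1.** *If $\mathrm{SSE}>0$ and $q\ge3$, then the block Gibbs chain for the standard diffuse prior is geometrically ergodic.*

The idea is to show that conditioning on $\sigma^2$ leaves, on average, a fixed fraction of the variance of any bounded function of $\xi$. We reveal $\sigma^2$ one real coordinate at a time. On the log scale, each coordinate has tails that decay at least exponentially, and $\xi$ carries bounded Fisher information about it. These two facts are all that is needed.

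The closest earlier work is Román and Hobert (2012), which treats general linear mixed models with a four-term drift function for the $\sigma^2$-chain. Those authors also point out that the original drift argument for the $\xi$-chain overlooked a null set, a gap repaired by Román (2012). They identify geometric ergodicity under propriety alone as the best result one could hope for. In the one-way model their conditions are weaker than (3), but they still force $2e^{\Psi(\alpha)}>1$. This excludes, for example, $q=2$, $a=-\frac14$, $b=0$, where $2e^{\Psi(\alpha)}\doteq0.675$ although the posterior is proper if $\mathrm{SSE}>0$. Later analyses of related mixed models, such as Abrahamsen and Hobert (2017) and de la Cruz and Humeniy (2026), also proceed by drift.

The drift proofs for our sampler bound conditional moments of $\xi$, tune exponents and weights through inequalities for gamma functions, and then invoke the theory of Meyn and Tweedie (1993). None of those steps occurs below.

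The general tools that replace them are known.

- The link between two-block Gibbs samplers and maximal correlation goes back to Liu, Wong and Kong (1994).
- Our Lemma 1 combines the Cramér–Rao inequality with a classical Hardy–Poincaré inequality on the line (Muckenhoupt, 1972; Bobkov and Ledoux, 1997). For additive Gaussian noise, the corresponding bound on maximal correlation is in Theorem 1.1 of Klartag and Ordentlich (2024). Poincaré inequalities have also been applied to other Gibbs samplers (Chen, Chewi, Salim and Wibisono, 2022; Goyal, Deligiannidis and Kantas, 2025).
- Multiplying variance bounds along successive conditionings is the "approximate conservation of variance" of Chen and Eldan (2022); see also Qin (2025).
- Working with the variance ratio is an old device for this model (see, e.g., Hill, 1965).

Our contribution is to observe that these tools fit (1) with almost no calculation. Everything needed for Proposition 2 is proved here.

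Section 2 describes the sampler and proves the convergence result, and Section 3 discusses its scope. Appendix A gives the Markov chain definitions, and Appendix B proves Lemma 1.

## 2 Geometric Ergodicity under Posterior Propriety

Throughout this section, (1) is assumed proper. The symbols $\mathrm E$, $\mathrm{Var}$ and $\Pr$ refer to the posterior, except in the general Lemma 1.

### 2.1 The sampler and a change of variables

Integrating (1) over $\sigma^2$ shows that propriety forces $\alpha,\beta>0$. Let $\mathcal N=\{\xi:w_\theta(\xi)\,w_e(\xi)=0\}$, which is a Lebesgue null set. For $\xi\notin\mathcal N$ we have $0<\pi(\xi)<\infty$. Given such a $\xi$, the precisions $1/\sigma_\theta^2$ and $1/\sigma_e^2$ are independent gamma variables, with shapes $\alpha$ and $\beta$ and rates $w_\theta(\xi)/2$ and $w_e(\xi)/2$.

The conditional density $\pi(\sigma^2\mid\xi)$ does not exist on $\mathcal N$, and the sampler almost surely never enters this set. The state space is therefore $\mathsf X=(0,\infty)^2\times(\mathbb R^{q+1}\setminus\mathcal N)$. (To allow starting points in $\mathcal N$ too, fix $\xi^*\notin\mathcal N$ and set $\pi(\cdot\mid\xi)=\pi(\cdot\mid\xi^*)$ on $\mathcal N$. Our bound for the starting point $\xi^*$ then covers them.)

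We replace $\sigma^2$ by the equivalent pair

$$U=\log(\sigma_e^2/\sigma_\theta^2)\,,\qquad V=-\log(2\sigma_e^2)\,.$$

Since $d\sigma_\theta^2\,d\sigma_e^2=\sigma_\theta^2\sigma_e^2\,du\,dv$, the posterior becomes

$$\pi(u,v,\xi)\propto\exp\big\{\alpha u+(\alpha+\beta)v-e^vQ_u(\xi)\big\}\,,\qquad\text{where } Q_u=e^uw_\theta+w_e\,. \tag{4}$$

The quadratic part of $Q_u$ is $e^u\sum_i(\theta_i-\mu)^2+\sum_im_i\theta_i^2$, which is positive definite. Call its matrix $A_u$ and complete the square:

$$Q_u(\xi)=R(u)+(\xi-\hat\xi_u)^TA_u(\xi-\hat\xi_u)\,,\qquad R(u)=Q_u(\hat\xi_u)\ge0\,.$$

Thus, given $(u,v)$, the vector $\xi$ is normal with mean $\hat\xi_u$ and precision matrix $2e^vA_u$. We will not need formulas for these quantities. We use only that $\det A_u$ and $R(u)$ are *rational functions of $e^u$*. This follows from Cramer's rule, because the coefficients of $Q_u$ are affine in $e^u$.

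Integrating $\xi$ out of (4) gives

$$\pi(u,v)\propto e^{\alpha u}(\det A_u)^{-1/2}\exp\big\{\kappa v-e^vR(u)\big\}\,,\qquad \kappa=\alpha+\beta-\frac{q+1}2\,. \tag{5}$$

By propriety, (5) is integrable in $v$ for some $u$. Hence $\kappa>0$, and $R(u)>0$ for that $u$. It follows that $w_\theta$ and $w_e$ have no common zero, so $R(u)>0$ for every $u$. Integrating $v$ out of (5) and out of (4), we obtain

$$\pi(u)\propto e^{\alpha u}(\det A_u)^{-1/2}R(u)^{-\kappa}\qquad\text{and}\qquad\pi(\xi\mid u)\propto Q_u(\xi)^{-(\alpha+\beta)}\,. \tag{6}$$

The first expression is finite for every $u$, so by Tonelli's theorem the second is integrable in $\xi$ for every $u$.

### 2.2 A short proof of geometric ergodicity

Say that a real random variable $T$ with density $p$ satisfies the *tail condition with constant $c$* if, for some $t_0$,

$$\Pr(T>t)\le c\,p(t)\ \text{ for } t\ge t_0\qquad\text{and}\qquad\Pr(T<t)\le c\,p(t)\ \text{ for } t\le t_0\,. \tag{7}$$

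Translating $T$ does not change $c$. If $p$ is positive and continuous, then (7) holds with $t_0=0$ and some finite $c$ as soon as $\Pr(T>t)/p(t)$ has a finite limit at $+\infty$ and $\Pr(T<t)/p(t)$ has one at $-\infty$.

The next lemma is proved in Appendix B by two applications of the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $T$ satisfy (7). Given $T=t$, let $\xi$ have density proportional to $e^{-H(t,\xi)}$. Assume that*

1. *$H$ is continuously differentiable in $t$, and on each compact $t$-interval $(1+|\partial_tH|)e^{-H}$ is bounded by an integrable function of $\xi$, and*
2. *$\mathrm{Var}(\partial_tH(t,\xi)\mid T=t)\le I$ for every $t$.*

*Then every bounded measurable $f=f(\xi)$ satisfies*

$$\mathrm{Var}(f)\le(1+4c^2I)\,\mathrm E\big[\mathrm{Var}(f\mid T)\big]\,.$$

We apply the lemma to $U$, and then to $V$ given $U$.

**Proposition 1.** *If the posterior (1) is proper, then there is a $\rho\in(0,1)$ such that every bounded measurable $f=f(\xi)$ satisfies*

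$$\mathrm{Var}\big(\mathrm E(f\mid\sigma^2)\big)\le\rho\,\mathrm{Var}(f)\,.$$

*Proof. Step 1: the ratio.* As $u\to\infty$, a positive rational function of $e^u$ is asymptotic to a positive multiple of a power of $e^u$. So, by (6), $e^{\delta u}\pi(u)$ has a finite positive limit for some real $\delta$. Since $\pi(u)$ is integrable, $\delta>0$, and therefore $\Pr(U>u)/\pi(u)\to1/\delta$. The same reasoning applies to the lower tail. Hence $U$ satisfies the tail condition with some constant $c_1$.

By (6), we may take $H(u,\xi)=(\alpha+\beta)\log Q_u(\xi)$. Then

$$0\le\partial_uH=(\alpha+\beta)\,\frac{e^uw_\theta}{e^uw_\theta+w_e}\le\alpha+\beta\,,$$

so condition 2 holds with $I=(\alpha+\beta)^2$. Condition 1 holds because $\partial_uH$ is bounded and $e^{-H}$ is integrable in $\xi$ and nonincreasing in $u$. Lemma 1 gives

$$\mathrm{Var}(f)\le L_1\,\mathrm E\big[\mathrm{Var}(f\mid U)\big]\,,\qquad L_1=1+4c_1^2(\alpha+\beta)^2\,. \tag{8}$$

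*Step 2: the scale.* Condition on $U=u$. By (5), $V+\log R(u)$ has density $p(t)=\exp(\kappa t-e^t)/\Gamma(\kappa)$, whatever the value of $u$. Since $p'/p=\kappa-e^t$, l'Hôpital's rule shows that the upper and lower tail ratios of $p$ tend to $0$ and $1/\kappa$, respectively. Hence $V$ given $U=u$ satisfies the tail condition with a constant $c_2$ that does not depend on $u$.

By (4), we may take $H(v,\xi)=e^vQ_u(\xi)$, so that $\partial_vH=H$. Given $(u,v)$, this variable is distributed as $e^vR(u)+\frac12\chi^2_{q+1}$, so condition 2 holds with $I=(q+1)/2$. Condition 1 holds because $(1+H)e^{-H}\le2e^{-H/2}$, which is integrable in $\xi$ and decreasing in $v$. Lemma 1 gives, for every $u$,

$$\mathrm{Var}(f\mid U=u)\le L_2\,\mathrm E\big[\mathrm{Var}(f\mid U,V)\mid U=u\big]\,,\qquad L_2=1+2c_2^2(q+1)\,. \tag{9}$$

Together, (8) and (9) yield $\mathrm{Var}(f)\le L_1L_2\,\mathrm E[\mathrm{Var}(f\mid\sigma^2)]$. By the law of total variance, the result holds with $\rho=1-1/(L_1L_2)$. $\square$

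Iterating this inequality gives the main result. Let $K^n$ be the $n$-step transition function of the block Gibbs chain.

**Proposition 2.** *If the posterior (1) is proper, then the block Gibbs chain is geometrically ergodic. More precisely, with $\rho$ as in Proposition 1, there is a finite function $C$ such that*

$$\big|K^n(x_0,B)-\pi(B)\big|\le C(\xi_0)\,\rho^{(n-1)/2} \tag{10}$$

*for every $x_0=(\sigma_0^2,\xi_0)\in\mathsf X$, every Borel set $B\subset\mathsf X$ and every $n\ge1$.*

*Proof.* Let $g_n(s)$ be the probability that the chain is in $B$ at time $n$, given $\sigma_1^2=s$. By the definition of the sampler,

$$g_1=\mathrm E(\mathbf 1_B\mid\sigma^2)\qquad\text{and}\qquad g_{n+1}=\mathrm E\big[\mathrm E(g_n\mid\xi)\mid\sigma^2\big]\,.$$

Each $g_n$ takes values in $[0,1]$ and has mean $\pi(B)$. Proposition 1 gives

$$\mathrm{Var}(g_{n+1})\le\rho\,\mathrm{Var}\big(\mathrm E(g_n\mid\xi)\big)\le\rho\,\mathrm{Var}(g_n)\,,$$

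so $\mathrm{Var}(g_n)\le\rho^{n-1}$. Since $\sigma_1^2$ is drawn from $\pi(\cdot\mid\xi_0)$,

$$K^n(x_0,B)-\pi(B)=\mathrm E\bigg[\big(g_n(\sigma^2)-\pi(B)\big)\,\frac{\pi(\sigma^2\mid\xi_0)}{\pi(\sigma^2)}\bigg]\,.$$

The Cauchy–Schwarz inequality and Bayes' rule now give (10) with

$$C(\xi_0)^2=\int\frac{\pi(\sigma^2\mid\xi_0)^2}{\pi(\sigma^2)}\,d\sigma^2=\frac1{\pi(\xi_0)}\int\pi(\xi_0\mid\sigma^2)\,\pi(\sigma^2\mid\xi_0)\,d\sigma^2\,.$$

The normal density $\pi(\xi_0\mid\sigma^2)$ is at most the square root of the determinant of its precision matrix. By (1), that determinant is a polynomial in $1/\sigma_\theta^2$ and $1/\sigma_e^2$. Under $\pi(\cdot\mid\xi_0)$ these are gamma variables, which have moments of all positive orders. Hence $C(\xi_0)<\infty$. $\square$

In particular, the chain is geometrically ergodic when the posterior is proper and (3) holds, which is the theorem of Tan and Hobert.

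## 3 Discussion

Propriety suffices because of the form of (6). The density of the log variance ratio is asymptotically exponential at both ends, so it cannot be integrable without decaying exponentially. This is why the proof never refers to the explicit conditions (2), and why it covers unbalanced data, and proper posteriors with $\mathrm{SSE}=0$, without separate cases.

We used only that $w_\theta$ and $w_e$ are nonnegative quadratic polynomials, neither identically zero, whose sum has a positive definite quadratic part. With $q+1$ replaced by the dimension of $\xi$, the same proof applies to every proper density of the form (1) with these properties. One example is the normal linear mixed model with a single iid random factor, a fixed-effects design of full column rank, a flat prior on the fixed effects, and power or inverse gamma priors on the two variances.

We have not evaluated $\rho$, which depends on the data through $c_1$. Nor does the argument as written cover several random factors, or the alternative blocking into $\theta$ and $(\mu,\sigma^2)$ that Tan and Hobert raise in their discussion.

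# APPENDICES

## A Markov Chain Terminology

A chain on $\mathsf X$ with transition function $K$ and invariant probability measure $\pi$ is *geometrically ergodic* if there are a finite function $G$ and a constant $r\in(0,1)$ such that

$$\sup_B|K^n(x,B)-\pi(B)|\le G(x)\,r^n\qquad\text{for all } x\in\mathsf X \text{ and } n\ge0\,.$$

Inequality (10) gives this with $r=\sqrt\rho$ and $G=\max\{1,C/\sqrt\rho\}$.

Tan and Hobert include Harris ergodicity in the definition, and this also follows from (10). Suppose that $\pi(B)>0$. For every $x$ we have $K^n(x,B)>0$ for all large $n$, so the chain is $\pi$-irreducible and aperiodic. The irreducibility measure $\pi$ is maximal because every $K(x,\cdot)$ is absolutely continuous with respect to it. Finally, whatever the history of the chain, the conditional probability of a later visit to $B$ is at least $\pi(B)$. By Lévy's zero–one law, $B$ is almost surely visited infinitely often from every starting point, which is Harris recurrence.

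## B Proof of Lemma 1

Let

$$h(t)=\mathrm E(f\mid T=t)=\frac{\int f(\xi)\,e^{-H(t,\xi)}\,d\xi}{\int e^{-H(t,\xi)}\,d\xi}\,.$$

Condition 1 allows differentiation under both integrals. So $h$ is continuously differentiable, with $h'(t)=-\mathrm{Cov}(f,\partial_tH\mid T=t)$. By Cauchy–Schwarz and condition 2,

$$h'(t)^2\le I\,\mathrm{Var}(f\mid T=t)\,. \tag{11}$$

Put $g=h-h(t_0)$, so that $g(T)^2=\int_{t_0}^T2gh'\,dt$. Using Tonelli's theorem, then (7), then Cauchy–Schwarz,

$$\begin{aligned}
\mathrm E\,g(T)^2&\le\int_{t_0}^\infty2|gh'|\Pr(T>t)\,dt+\int_{-\infty}^{t_0}2|gh'|\Pr(T<t)\,dt\\
&\le2c\,\mathrm E\big|g(T)h'(T)\big|\le2c\,\big[\mathrm E\,g(T)^2\big]^{1/2}\big[\mathrm E\,h'(T)^2\big]^{1/2}\,.
\end{aligned}$$

Since $g$ is bounded, this gives $\mathrm E\,g(T)^2\le4c^2\,\mathrm E\,h'(T)^2$. With (11),

$$\mathrm{Var}\big(h(T)\big)\le\mathrm E\,g(T)^2\le4c^2I\,\mathrm E\big[\mathrm{Var}(f\mid T)\big]\,.$$

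Adding $\mathrm E[\mathrm{Var}(f\mid T)]$ to both sides completes the proof. $\square$
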